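\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\hpi}{\widehat{\pi}}

\title{Estimation of Second-Price Auction Models via Geometric Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Cherapanamjeri, Daskalakis, Ilyas and
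Zampetakis~\cite{CDIZ22} on second-price auctions with $k$ independent,
asymmetric bidders: if the bid densities are bounded above and below, then
$(1/\eps)^{O(k)}$ observations of the winner and the price suffice to learn
every bid distribution to Kolmogorov distance $\eps$, in time polynomial in the
sample size. The original proof controls a multi-stage fixed-point iteration.
Ours rests on one elementary inequality for the geometric mean of two candidate
models. It shows both that every model fitting the data is accurate and that
finding such a model is a convex problem. On the effective support, the same
estimator needs only polynomially many samples in $k$, which answers a question
left open in~\cite{CDIZ22}.
\end{abstract}

\section{Introduction}

The record of a second-price auction often consists of just two items: who won,
and what they paid. Recovering the bid distributions from such records is
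delicate when bidders are asymmetric, because the one bidder whose name we see
is not the bidder whose bid we see.

Cherapanamjeri, Daskalakis, Ilyas and Zampetakis~\cite{CDIZ22} obtained
non-parametric finite-sample guarantees for both first- and second-price
auctions. In the first-price case the bid distributions have a closed form in
terms of the observables, and we do not revisit that case. Their principal
technical result is the second-price theorem~\cite[Theorem~3.3]{CDIZ22}. Its
proof discretizes a system of integral equations, clips the system using a
preliminary estimate, and applies Banach's theorem on a data-dependent sequence
of intervals. The error bound doubles on each interval, so a potential argument
in three regimes is needed to count the intervals. Altogether this takes more
than a dozen lemmas.

In this paper we prove the theorem without solving the integral equations. Our
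estimator is \emph{any} model that gives each (winner, rounded price) pair at
least its empirical frequency, up to a small slack. We obtain the following.

\begin{itemize}
\item[$\blacktriangleright$] On the \emph{full support},
Theorem~\ref{thm:full} recovers \cite[Theorem~3.3]{CDIZ22}, including the
polynomial running time. The proof consists of four short lemmas, and beyond
calculus it uses only the inequalities of Cauchy--Schwarz, Markov and Hoeffding.
The statement also improves: the exponent in the sample size no longer depends
on the density bounds, and $\eps$ need not be exponentially small in $k$.

\item[$\blacktriangleright$] On the \emph{effective support}, that is, above the
$\gamma$-quantile of the price, Theorem~\ref{thm:eff} shows that
$\mathrm{poly}(k,1/\eps,1/\gamma)$ samples suffice under the same density
assumption. For passive observations this regime was left open in
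\cite[Section~3]{CDIZ22}. Only the last paragraph of the proof changes.
\end{itemize}

We know of no proof of the finite-sample theorem other than the original one.
The closest earlier work, and the ideas we borrow, are as follows.

\begin{itemize}
\item Identification from infinitely many samples is due to Athey and
Haile~\cite{AH02}, who build on Meilijson's work in reliability
theory~\cite{Mei81}. Komarova gives another proof through uniqueness for a
system of differential equations~\cite{Kom13}.

\item Fitting a finite-dimensional model to the observations is also the
strategy of Komarova's sieve estimator~\cite{Kom17}, which is shown to be
consistent. Estimation on the effective support goes back to Blum, Mansour and
Morgenstern~\cite{BMM15}. Their result, like the second-price analogue in
\cite[Theorem~3.21]{CDIZ22}, lets the observer insert bids.

\item Our general tools are classical. Comparing two models through a midpoint
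is familiar from Hellinger-distance analyses of maximum likelihood, where one
usually averages the densities of the observations~\cite{vdG93}. Taking
logarithms to expose convexity is the basic device of geometric
programming~\cite{DPZ67}. We solve the resulting convex problem by the relaxation
method~\cite{Agm54,MS54}, with the convergence proof of the
perceptron~\cite{Nov62}, which we reproduce. Our contribution is the observation
that second-price auctions behave well under geometric means of the
\emph{bidders' distribution functions} (Lemma~\ref{lem:mean}).
\end{itemize}

\subsection{Preliminaries}

\paragraph{Notation.}
We write $[k]=\{1,\dots,k\}$ and assume $k\ge2$. Products, square roots,
exponentials and logarithms of arrays are taken entrywise, and $\|\cdot\|$ is
the Euclidean norm.

\paragraph{Concentration.}
Hoeffding's inequality~\cite{Hoe63} states that the frequency of an event in $n$
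independent trials differs from its probability by more than $s$ with
probability at most $2e^{-2ns^2}$.

\paragraph{Running time.}
We count arithmetic operations, comparisons, roots and exponentials of real
numbers at unit cost. (The algorithm of \cite{CDIZ22} likewise manipulates real
numbers and their fractional powers.) As in that paper, the algorithm is given
the density bounds, and polynomial time means polynomial in the sample size.

\section{Estimation from Second-price Auction Data}

We begin with the observation model and the assumption of \cite{CDIZ22}.

\begin{definition}[Second-Price Auction Data]\label{def:model}
Let $F_1,\dots,F_k$ be cumulative distribution functions on $[0,1]$. To produce
one sample $(Y,W)$:
\begin{enumerate}
\item draw independent bids $X_i\sim F_i$ for $i\in[k]$;
\item reveal the winner $W=\arg\max_i X_i$ and the price $Y=\max_{j\ne W}X_j$.
\end{enumerate}
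\end{definition}

\begin{assumption}\label{as:density}
Each $F_i$ has a density $f_i$ with $0<\alpha\le f_i\le\eta$ on $[0,1]$.
\end{assumption}

In particular $\alpha\le1\le\eta$, and ties have probability zero. Our main
result is the following.

\begin{theorem}[Second-Price Auctions -- Full Support]\label{thm:full}
Let $\eps,\rho\in(0,1)$ and
$m=\lceil(12\eta/(\alpha\eps))^{k+2}\rceil$. Under
Assumption~\ref{as:density}, given $n\ge m^4\log(2km/\rho)$ independent samples,
Algorithm~\ref{alg:main} runs in polynomial time and returns cumulative
distribution functions $\hF_1,\dots,\hF_k$ such that, with probability at least
$1-\rho$,
\[
  \max_{i\in[k]}\ \sup_{x\in[0,1]}|\hF_i(x)-F_i(x)|\le\eps .
\]
\end{theorem}

\begin{remark}[Comparison with the original statement]
Theorem~3.3 of \cite{CDIZ22} reaches this conclusion when $\eps\le e^{-C^1k}$
and $n\ge(1/\eps)^{C^2k}\log(1/\rho)$, with $C^1,C^2$ depending on
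$\alpha,\eta$. As usual for a bound of this form, we read it with $\rho\le1/2$.
If $\eps\le\alpha/(12\eta)$, then $m\le\eps^{-5k}$ and
$\log(2km/\rho)\le m\log(1/\rho)$. So Theorem~\ref{thm:full} gives that
statement with $C^1=\log(12\eta/\alpha)$ and $C^2=25$.
\end{remark}

Section~\ref{sec:approach} explains the idea with infinitely many samples, and
Section~\ref{sec:estimator} defines the estimator. Section~\ref{sec:proof}
proves Theorem~\ref{thm:full}, and Section~\ref{sec:eff} treats the effective
support.

\subsection{Approach}\label{sec:approach}

With $U_i=\prod_{j\ne i}F_j$, the observation $(Y,W)$ has density
$g_i(y)=(1-F_i(y))\,U_i'(y)$ at $(y,i)$. Suppose that a second model
$\{\widetilde F_i\}$ yields the same densities, and consider a third auction,
whose bidders have distribution functions $(F_i\widetilde F_i)^{1/2}$. By the
AM--GM inequality,
\[
  1-\sqrt{F_i\widetilde F_i}\ \ge\ \sqrt{(1-F_i)(1-\widetilde F_i)}
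  \qquad\text{and}\qquad
  \Big(\sqrt{U_i\widetilde U_i}\Big)'\ \ge\ \sqrt{U_i'\,\widetilde U_i'},
\]
and the first inequality is strict wherever $F_i\ne\widetilde F_i$. Multiplying,
we find that the third auction gives every observation density at least $g_i$.
Both densities have total mass one, so there is no room for strict inequality,
and $F_i=\widetilde F_i$.

The proof below is this argument on a grid, with the gain in the first
inequality made explicit. All prices are treated at once, so no error is passed
from one interval to the next.

\subsection{Estimator Definition}\label{sec:estimator}

Fix a positive integer $m$ and let $I_t=[\frac{t-1}{m},\frac tm)$ for $t\in[m]$.
Let $\pi_{i,t}=\Pr(W=i,\,Y\in I_t)$, and let $\hpi_{i,t}$ be the frequency of
this event in the sample.

A \emph{table} is an array $B$ with $0\le B_{i,0}\le\dots\le B_{i,m}\le1$ for
each $i\in[k]$. The \emph{true table} is $A_{i,t}=F_i(t/m)$. For $i\in[k]$ and
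$t\in[m]$, define
\[
  q_{i,t}(B)=(1-B_{i,t})\Big(\prod_{j\ne i}B_{j,t}-\prod_{j\ne i}B_{j,t-1}\Big)
  \ \ge\ 0 .
\]
We call a table $B$ \emph{feasible} if
\begin{equation}\label{eq:feas}
  q_{i,t}(B)\ \ge\ \hpi_{i,t}-2\delta\quad\text{for all }i\in[k],\ t\in[m],
  \qquad\text{where }\delta=k\eta^2/m^2 . \tag{FEAS}
\end{equation}
The estimator finds a feasible table $B$ and returns the distribution functions
$\hF_i$ equal to $0$ on $(-\infty,0)$, to $B_{i,t}$ on $I_t$, and to $1$ on
$[1,\infty)$.

To find $B$, we write $B=e^z$ and look for $z$ in the open convex set
\[
  \Omega=\{z:\ z_{i,0}<z_{i,1}<\dots<z_{i,m}<0\text{ for all }i\in[k]\},
\]
on which every $q_{i,t}(e^z)$ is positive. Algorithm~\ref{alg:main} repeatedly
takes a small step toward satisfying some violated constraint.

\begin{algorithm}[ht]
\caption{Estimating the bid distributions on a grid with $m$ cells.}
\label{alg:main}
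\begin{algorithmic}[1]
\State Compute $\hpi$. Set $r\gets1/(10m^3)$ and
       $z\gets0\in\mathbb{R}^{k\times(m+1)}$.
\For{$k(m+1)/r^4$ rounds}
  \If{$z\notin\Omega$}
    \State let $\phi$ be a map $y\mapsto y_{i,t}-y_{i,t-1}$ or
           $y\mapsto-y_{i,m}$ with $\phi(z)\le0$
  \ElsIf{$e^z$ violates \eqref{eq:feas} at some $(i,t)$}
    \State let $\phi$ be the map $y\mapsto\log q_{i,t}(e^y)$
  \Else
    \State \Return the functions $\hF_i$ given by the table $B=e^z$
  \EndIf
  \State $z\gets z+r\,\nabla\phi(z)/\|\nabla\phi(z)\|$
         \Comment{these gradients never vanish}
\EndFor
\State \Return arbitrary distribution functions
\end{algorithmic}
\end{algorithm}

\subsection{Proof of Theorem~\ref{thm:full}}\label{sec:proof}

The value of $m$ plays no role until Section~\ref{sec:finish}. Randomness enters
only through the following lemma.

\begin{lemma}\label{lem:conc}
If $n\ge m^4\log(2km/\rho)$, then with probability at least $1-\rho$, for all
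$i,t$, the three numbers $\pi_{i,t}$, $\hpi_{i,t}$ and $q_{i,t}(A)$ are within
$\delta$ of one another.
\end{lemma}

\begin{proof}
Let $M_i=\max_{j\ne i}X_j$. Then $\pi_{i,t}=\Pr(X_i>M_i,\ M_i\in I_t)$ and
$q_{i,t}(A)=\Pr(X_i\ge t/m,\ M_i\in I_t)$, so
\[
  0\le\pi_{i,t}-q_{i,t}(A)\le\Pr(X_i\in I_t)\,\Pr(M_i\in I_t)\le(k-1)\eta^2/m^2 .
\]
By Hoeffding's inequality and a union bound, with probability at least $1-\rho$
we also have $|\hpi_{i,t}-\pi_{i,t}|\le1/m^2\le\eta^2/m^2$ for all $i,t$.
\end{proof}

From now on we fix a sample for which the conclusion of Lemma~\ref{lem:conc}
holds. Probabilities and expectations below refer to a fresh observation
$(Y,W)$.

\subsubsection{The Geometric Mean of Two Tables}

\begin{lemma}\label{lem:mean}
Let $B$ and $C$ be tables. Then:
\begin{enumerate}
\item[(a)] $\sum_{i,t}q_{i,t}(B)\le1$;
\item[(b)] $\sqrt{BC}$ is a table, and for all $i,t$,
\[
  q_{i,t}\big(\sqrt{BC}\big)\ \ge\
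  \Big(1+\frac{(B_{i,t}-C_{i,t})^2}{8}\Big)\sqrt{q_{i,t}(B)\,q_{i,t}(C)} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take independent $T_1,\dots,T_k\in\{0,\dots,m+1\}$ with
$\Pr(T_j\le t)=B_{j,t}$ for $0\le t\le m$. Then $q_{i,t}(B)$ is the probability
that $T_i>t=\max_{j\ne i}T_j$, and these events are disjoint.

(b) The rows of $\sqrt{BC}$ are nondecreasing and lie in $[0,1]$. Put
$b=B_{i,t}$ and $c=C_{i,t}$. Since $|\sqrt b-\sqrt c|\ge|b-c|/2$ and
$(1-b)(1-c)\le1$,
\[
  1-\sqrt{bc}=\frac{(1-b)+(1-c)}{2}+\frac{(\sqrt b-\sqrt c)^2}{2}
  \ \ge\ \Big(1+\frac{(b-c)^2}{8}\Big)\sqrt{(1-b)(1-c)} .
\]
Next put $u_s=\prod_{j\ne i}B_{j,s}$ and $v_s=\prod_{j\ne i}C_{j,s}$.
Cauchy--Schwarz, applied to the vectors $(\sqrt{u_{t-1}},\sqrt{u_t-u_{t-1}})$
and $(\sqrt{v_{t-1}},\sqrt{v_t-v_{t-1}})$, gives
\[
  \sqrt{u_tv_t}-\sqrt{u_{t-1}v_{t-1}}\ \ge\ \sqrt{(u_t-u_{t-1})(v_t-v_{t-1})} .
\]
The claim is the product of the two displayed inequalities.
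\end{proof}

\subsubsection{Accuracy of Feasible Tables}

\begin{lemma}\label{lem:accuracy}
The functions $\hF_i$ given by any feasible table $B$ satisfy
\[
  \E\big[(\hF_W(Y)-F_W(Y))^2\big]\le 36k^2\eta^2/m .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:conc} and \eqref{eq:feas}, both $q_{i,t}(A)$ and $q_{i,t}(B)$
are at least $\pi_{i,t}-3\delta$, and hence so is their geometric mean. Let
$d_{i,t}=B_{i,t}-A_{i,t}\in[-1,1]$. Both parts of Lemma~\ref{lem:mean}, together
with $\sum_{i,t}\pi_{i,t}=1$, give
\[
  1\ \ge\ \sum_{i,t}q_{i,t}\big(\sqrt{AB}\big)
   \ \ge\ \sum_{i,t}\Big(1+\frac{d_{i,t}^2}{8}\Big)(\pi_{i,t}-3\delta)
   \ \ge\ 1+\frac18\sum_{i,t}\pi_{i,t}d_{i,t}^2-\frac{27}{8}km\delta .
\]
Thus $\sum_{i,t}\pi_{i,t}d_{i,t}^2\le27k^2\eta^2/m$. On $I_t$ we have
$|\hF_i-F_i|\le|d_{i,t}|+\eta/m$. So the $L^2$ norm of $\hF_W(Y)-F_W(Y)$ is at
most $\sqrt{27}\,k\eta/\sqrt m+\eta/m\le6k\eta/\sqrt m$.
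\end{proof}

By monotonicity, a large error at one point persists on a whole interval. Such
an interval must therefore be rarely observed.

\begin{corollary}\label{cor:interval}
In the setting of Lemma~\ref{lem:accuracy}, suppose that
$|\hF_i(x)-F_i(x)|>\eps$ for some $i\in[k]$ and $x\in[0,1]$, and let
$0<h\le\eps/(2\eta)$. Then $x$ is an endpoint of an interval $J\subseteq[0,1]$
of length $h$ with
\[
  \Pr(W=i,\ Y\in J)\le\frac{144k^2\eta^2}{m\eps^2}.
\]
\end{corollary}

\begin{proof}
If $\hF_i(x)>F_i(x)+\eps$, then $\eps<1-F_i(x)\le\eta(1-x)$, and we take
$J=[x,x+h]$. Otherwise $\eps<F_i(x)\le\eta x$, and we take $J=[x-h,x]$. In both
cases $J\subseteq[0,1]$. As $\hF_i$ is nondecreasing and $F_i$ is
$\eta$-Lipschitz, $|\hF_i-F_i|>\eps/2$ throughout $J$. Now apply Markov's
inequality and Lemma~\ref{lem:accuracy}.
\end{proof}

\subsubsection{Finding a Feasible Table}

\begin{lemma}\label{lem:alg}
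Algorithm~\ref{alg:main} finds a feasible table before its loop ends.
\end{lemma}

\begin{proof}
Let $K=\{z\in\Omega: e^z\text{ is feasible}\}$. We first show that $K$ contains
the open ball of radius $r$ around $z^\circ=\log A^\circ$, where
\[
  A^\circ_{i,t}=\big(1-2r(m+2)\big)A_{i,t}+2r(t+1).
\]
The entries of $A^\circ$ lie in $[2r,1-2r]$, increase by at least $2r$ at each
step along a row, and are within $2r(m+1)$ of those of $A$. If
$\|y-z^\circ\|<r$, then the entries of $y$ are negative, so each entry of $e^y$
differs from that of $A^\circ$ by less than $r$. Hence $y\in\Omega$, and $e^y$ is
entrywise within $(2m+3)r\le5mr$ of $A$. Since $q_{i,t}$ is a difference of two
products of $k$ factors in $[0,1]$,
\[
  q_{i,t}(e^y)\ \ge\ q_{i,t}(A)-10kmr\ \ge\ q_{i,t}(A)-\delta
  \ \ge\ \hpi_{i,t}-2\delta ,
\]
so $y\in K$.

Now consider a round in which $z\notin K$. The chosen function $\phi$ satisfies
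$\phi(y)>\phi(z)$ for all $y\in K$. It is also concave: either it is linear, or
it is smooth on $\Omega$ and midpoint concave by Lemma~\ref{lem:mean}(b). So the
unit vector $v=\nabla\phi(z)/\|\nabla\phi(z)\|$ has $\langle v,y-z\rangle>0$ for
all $y\in K$. Letting $y$ tend to $z^\circ-rv$ yields
$\langle v,z^\circ-z\rangle\ge r$, and therefore
\[
  \|z+rv-z^\circ\|^2\le\|z-z^\circ\|^2-r^2 .
\]
Initially $\|z-z^\circ\|^2\le k(m+1)\log^2(1/(2r))<k(m+1)/r^2$, so there are
fewer than $k(m+1)/r^4$ such rounds.
\end{proof}

\subsubsection{Completing the Proof of Theorem~\ref{thm:full}}\label{sec:finish}

The algorithm performs $\mathrm{poly}(n,k,m)$ operations, and $k\le m\le n$. By
Lemma~\ref{lem:alg}, its output comes from a feasible table. Suppose that
$|\hF_i(x)-F_i(x)|>\eps$ for some $i$ and $x$, and take $J$ from
Corollary~\ref{cor:interval} with $h=\eps/(2\eta)$. If bidder $i$ bids in the
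upper half of $J$ and everyone else bids in the lower half, then $W=i$ and
$Y\in J$. This happens with probability at least $(\alpha h/2)^k$, so
\[
  m\ \le\ \frac{144k^2\eta^2}{\eps^2}\Big(\frac{4\eta}{\alpha\eps}\Big)^{k}
   \ \le\ 9k^2\Big(\frac{4\eta}{\alpha\eps}\Big)^{k+2}
   \ <\ \Big(\frac{12\eta}{\alpha\eps}\Big)^{k+2},
\]
where we used $\alpha\le1$ and $k^2<3^k$. This contradicts the choice of $m$.
\qed

\subsection{Estimation on the Effective Support}\label{sec:eff}

The exponential dependence on $k$ arose only in the last paragraph, where we
placed all $k$ bids in $J$. Away from the lowest prices it is enough to place
two.

\begin{theorem}[Second-Price Auctions -- Effective Support]\label{thm:eff}
Let $\eps,\rho,\gamma\in(0,1)$, let $p\in[0,1]$ satisfy $\Pr(Y\le p)\ge\gamma$,
and let $m=\lceil(9k\eta/\eps)^4/(\alpha^2\gamma^3)\rceil$. Under
Assumption~\ref{as:density}, given $n\ge m^4\log(2km/\rho)$ independent samples,
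Algorithm~\ref{alg:main} runs in polynomial time and, with probability at least
$1-\rho$,
\[
  \max_{i\in[k]}\ \sup_{x\in[p,1]}|\hF_i(x)-F_i(x)|\le\eps .
\]
\end{theorem}

\begin{proof}
The running time is bounded as before. On the event of Lemma~\ref{lem:conc}, the
output again comes from a feasible table. Suppose that
$|\hF_i(x)-F_i(x)|>\eps$ with $x\in[p,1]$, and take $J=[u,u+h]$ from
Corollary~\ref{cor:interval} with $h=\eps\gamma/(2k\eta)$. Since $u\ge p-h$ and
$Y$ is one of the $k$ bids, $\Pr(Y\le u)\ge\gamma-k\eta h\ge\gamma/2$. When
$Y\le u$, at most one bid exceeds $u$, so a union bound gives
\[
  \sum_{j\ne i}\ \prod_{l\ne i,j}F_l(u)\ \ge\ \Pr(Y\le u)\ \ge\ \gamma/2 .
\]
For $j\ne i$, consider the event that $i$ bids in the upper half of $J$, that
$j$ bids in the lower half, and that all others bid below $u$. These events are
disjoint, and each forces $W=i$ and $Y\in J$. Therefore
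\[
  \Big(\frac{\alpha h}{2}\Big)^2\cdot\frac\gamma2
  \ \le\ \Pr(W=i,\ Y\in J)\ \le\ \frac{144k^2\eta^2}{m\eps^2}.
\]
This says $m\le4608\,(k\eta/\eps)^4/(\alpha^2\gamma^3)$, a contradiction because
$4608<9^4$.
\end{proof}

\section{Conclusion}

If two different models both explained the same second-price data, their
geometric mean would have total probability greater than one. A quantitative
form of this fact gives the full-support theorem of \cite{CDIZ22}, a convex
formulation of the estimation problem, and polynomial sample complexity on the
effective support. We have not tried to optimize the exponents in the sample
size or the running time.

\end{document}
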